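# Nonmonotone second-order Wolfe line search without a compact level set: sharp conditions on growth and memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Sun and Dang proved that their nonmonotone second-order Wolfe method converges to a second-order stationary point if the level set is compact and contains finitely many critical points. We analyze the method without compactness, for $C^2$ functions bounded below and acceptable descent pairs. If the second-order stationary points are at most countable, the iterates converge to one of them or tend to infinity. We then determine when the second-order conditions are guaranteed to hold in the limit along a subsequence. For locally Hölder Hessians with prescribed growth, the exact criterion is the divergence of an integral whose exponent depends on the memory $M$. For polynomials, the guarantee holds in degree two, holds in degree four exactly when $M\le1$, and fails in degree six. A simple safeguard restores it without any growth condition.

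**Keywords:** Nonmonotone line search; Negative curvature; Wolfe's rule; Unbounded level set; Unconstrained optimization

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$
where $f$ is twice continuously differentiable, with gradient $g$ and Hessian $H$. We put $\lambda(x)=\min\{0,\lambda_{\min}(H(x))\}$ and write $f_k,g_k,H_k,\lambda_k$ for the values at an iterate $x_k$. Norms are Euclidean, and $\Omega=\{x:f(x)\le f(x_0)\}$. A point is *second-order stationary* if $g(x)=0$ and $\lambda(x)=0$.

McCormick [2] and Moré and Sorensen [3] obtained such points by searching along curves that combine a descent direction with a direction of negative curvature. These searches were joined with the nonmonotone rule of Grippo, Lampariello and Lucidi [4] in [5–7]. Han, Sun and Dang [1] treated the Wolfe version. Their main theorem says that the iterates converge to a second-order stationary point if $\Omega$ is compact and contains finitely many critical points.

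For convergence to first-order points, the Kurdyka–Łojasiewicz property can replace the finiteness assumption [8,9], but those results need an accumulation point. Second-order complexity bounds usually rest on uniform Lipschitz constants [10,11], or on constants controlled by the gradient norm or the function value [12,13]. Such hypotheses already exclude $f(t,z)=t^2z^2$. On the line $z=0$, both $f$ and $g$ vanish, while the second and third derivatives are unbounded. Unregularized matrix factorization has the same feature. Josz [14] treats the gradient method with small steps on such problems when the gradient trajectories are bounded. On the other hand, Varner and Patel [15] show that many standard methods can fail under merely local smoothness.

Our aim is to find exactly what the method of [1] needs in place of compactness. Call an infinite run *successful* if
$$\liminf_{k\to\infty}\,(\|g_k\|+|\lambda_k|)=0. \tag{1.2}$$
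A successful run meets the second-order stopping test for every positive tolerance. For functions bounded below and acceptable descent pairs, we prove the following.

1. Every accumulation point is second-order stationary. If $\Omega$ contains at most countably many such points, then $x_k$ converges or $\|x_k\|\to\infty$. This contains the main theorem of [1].
2. Suppose that the $\nu$-Hölder norm of $H$ on the ball of radius $r$ is $O(\Lambda(r))$, with $\Lambda\ge1$ nondecreasing. All runs with memory $M$ on all such functions are successful **if and only if**
$$\int_0^\infty\frac{dr}{\Lambda(r)^{\gamma/\nu}}=\infty,\qquad \gamma=\max\Big\{1,\,2-\frac2\kappa\Big\},\quad \kappa=\Big(1+\frac\nu2\Big)^M. \tag{1.3}$$
The lower limit in (1.2) is guaranteed to be a limit if and only if $\Lambda$ is bounded.
3. All runs on polynomials of degree at most four are successful if and only if $M\le1$. On a polynomial of degree six, the method can fail for every $M$.
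4. With a safeguard that needs no additional derivatives, all runs are successful, for every $M$ and without any growth condition.

Items 2 and 3 are the main contributions, and we know of no earlier criteria of this kind for second-order searches. Item 1 localizes arguments from [3,4,16]. Item 4 adapts the classical device of adding a small coercive function, as in Omori's maximum principle [17].

Section 2 describes the rule and the algorithm. Section 3 contains the convergence results, and Section 4 proves that their conditions are sharp.

## 2. The nonmonotone second-order Wolfe rule

We begin with the conditions on the directions and on the function.

**Definition 2.1.** A *descent pair* at $x_k$ is a pair $(s_k,d_k)$ with $g_k^Ts_k\le0$, $g_k^Td_k\le0$, $d_k^TH_kd_k\le0$ and
$$q_k:=-g_k^Ts_k-\tfrac12d_k^TH_kd_k>0.$$

**Definition 2.2.** A sequence of descent pairs is *acceptable* if it is bounded and if $g_k,\lambda_k,s_k,d_k$ tend to zero along every subsequence on which $q_k\to0$.

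The acceptable sequences of [1] have this property, the implications in that definition being understood along subsequences. One example is
$$s_k=-g_k/\max\{1,\|g_k\|\},\qquad d_k=\pm\min\{1,|\lambda_k|\}^{1/2}\xi_k,$$
where $\xi_k$ is a unit eigenvector for the least eigenvalue of $H_k$.

**Definition 2.3.** Let $0<\nu\le1$, and let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing. We write $f\in\mathcal H(\nu,\Lambda)$ if there is $C$ such that, for all $r$ and all $\|x\|,\|y\|\le r$,
$$\|H(x)\|\le C\Lambda(r),\qquad \|H(x)-H(y)\|\le C\Lambda(r)\|x-y\|^\nu.$$

We describe the original and the safeguarded rule together. Let
$$\psi(x)=\sqrt{1+\|x-x_0\|^2}-1.$$
Then $\psi\ge0$, $\|\nabla\psi\|\le1$, $\|\nabla^2\psi\|\le1$, and the third derivatives of $\psi$ are bounded. Given $\mu_{-1}\ge0$, set
$$\mu_k=\min\Big\{\mu_{k-1},\frac{q_k}{1+2\|s_k\|+\|d_k\|^2}\Big\},\qquad P_k=f+\mu_k\psi. \tag{2.1}$$
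Replace $d_k$ by $-d_k$ if $\nabla P_k(x_k)^Td_k>0$, and define
$$\phi_k(\alpha)=P_k(x_k+\alpha^2s_k+\alpha d_k),\qquad V_k=\phi_k(0),\qquad F_k=\max_{0\le j\le\min\{k,M\}}V_{k-j}.$$
By construction,
$$\phi_k'(0)\le0,\qquad \phi_k''(0)\le-2q_k+\mu_k(2\|s_k\|+\|d_k\|^2)\le-q_k. \tag{2.2}$$
For $0<\rho<\delta<1$, the two Wolfe conditions are
$$\phi_k(\alpha)\le F_k+\tfrac12\rho\alpha^2\phi_k''(0), \tag{2.3}$$
$$\phi_k'(\alpha)\ge\delta[\phi_k'(0)+\alpha\phi_k''(0)]. \tag{2.4}$$

In [1] both conditions are imposed with $\alpha<\alpha_{\max}$, but such a step need not exist. We therefore call $\alpha\in(0,\alpha_{\max}]$ *admissible* if it satisfies (2.3), and either satisfies (2.4) or equals $\alpha_{\max}$.

**Lemma 2.4.** *An admissible step exists.*

**Proof.** By (2.2), $h(\alpha)=\phi_k(\alpha)-\phi_k(0)-\frac12\rho\alpha^2\phi_k''(0)$ is negative for small $\alpha>0$. If $h(\alpha_{\max})\le0$, then $\alpha_{\max}$ is admissible. Otherwise let $\alpha$ be the first positive zero of $h$. Then (2.3) holds, and $h'(\alpha)\ge0$ gives
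$$\phi_k'(\alpha)\ge\rho\alpha\phi_k''(0)\ge\delta[\phi_k'(0)+\alpha\phi_k''(0)].\qquad\square$$

**Algorithm 2.5.**

- Step 0. Choose $x_0$, an integer $M\ge0$, $0<\rho<\delta<1$, $\alpha_{\max}>0$ and $\mu_{-1}\ge0$. Set $k=0$.
- Step 1. Stop if $x_k$ is second-order stationary.
- Step 2. Compute a descent pair, update $\mu_k$ by (2.1), and orient $d_k$ as above.
- Step 3. Find an admissible step $\alpha_k$.
- Step 4. Set $x_{k+1}=x_k+\alpha_k^2s_k+\alpha_kd_k$, increase $k$, and return to Step 1.

We call the method *original* if $\mu_{-1}=0$ and *safeguarded* if $\mu_{-1}>0$. In the original method $P_k=f$ and no sign is changed. Thus every run of the algorithm in [1] is a run of the original method.

## 3. Convergence analysis

A finite run ends at a second-order stationary point, so we consider infinite runs.

**Assumption 3.1.** (1) $f\in C^2(\mathbb R^n)$ and $\{f_k\}$ is bounded below. (2) The descent pairs computed in Step 2 form an acceptable sequence.

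The letters $C,c$ denote positive constants that do not depend on $k$. Fix $R$ with $\alpha_{\max}^2\|s_k\|+\alpha_{\max}\|d_k\|\le R$ for all $k$.

**Lemma 3.2.** *Under Assumption 3.1, the following statements hold.*

(a) *The sequence $F_k$ is nonincreasing, $f_k+\mu_k\psi(x_k)\le f_0$, and the numbers $D_k=F_k-F_{k+M+1}$ are summable.*

(b) *For each $k$ there is $i\in\{k,\dots,k+M\}$ such that the gaps $e_j=F_k-V_{j+1}$, $k\le j\le i$, satisfy*
$$e_i=D_k,\qquad \tfrac12\rho\alpha_j^2q_j\le e_j,\qquad e_{j-1}=e_j+V_{j+1}-V_j\quad(j>k). \tag{3.1}$$

(c) *If $\alpha_k<\alpha_{\max}$, there is $\sigma\in(0,\alpha_k)$ with*
$$\phi_k''(\sigma)-\phi_k''(0)\ge(1-\delta)q_k. \tag{3.2}$$

**Proof.** Since $\mu_{k+1}\le\mu_k$, conditions (2.2) and (2.3) give
$$V_{k+1}\le\phi_k(\alpha_k)\le F_k-\tfrac12\rho\alpha_k^2q_k.$$
Hence $F_{k+1}\le F_k\le F_0=f_0$. As $F_k\ge f_k$, we have $\sum_kD_k\le(M+1)(f_0-\inf_kf_k)$. This proves (a).

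For (b), choose $i$ with $V_{i+1}=F_{k+M+1}$, and use $F_j\le F_k$.

Finally, (2.2) and (2.4) imply
$$\phi_k'(\alpha_k)-\phi_k'(0)-\alpha_k\phi_k''(0)\ge(1-\delta)\alpha_kq_k,$$
and (c) follows from the mean value theorem. $\square$

The next lemma is a local form of the backward induction in [4].

**Lemma 3.3.** *Let Assumption 3.1 hold, and let $K$ be an infinite index set. Suppose that $\{x_k\}_{k\in K}$ is bounded, or that $H$ is bounded and uniformly continuous on $\mathbb R^n$. Then $q_k\to0$ and $x_{k+1}-x_k\to0$ along $K$.*

**Proof.** The search curves with indices $k,\dots,k+M$ stay within distance $(M+1)R$ of $x_k$. In both cases, therefore, all these curves for $k\in K$ lie in a convex set on which $H$ is bounded and uniformly continuous. For these indices $j$, Taylor's theorem and $\phi_j'(0)\le0$ give
$$V_{j+1}-V_j\le\mu_0\alpha_j^2\|s_j\|+C\|x_{j+1}-x_j\|^2. \tag{3.3}$$

Splitting $K$ into finitely many parts, we may assume that $i-k$ in Lemma 3.2 is constant. We know that $e_i=D_k\to0$. Suppose that $e_j\to0$ for a fixed offset $j-k$. Then $\alpha_j^2q_j\to0$, so every subsequence has a further subsequence on which $\alpha_j\to0$ or $q_j\to0$. In either case acceptability gives
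$$\alpha_j^2\|s_j\|+\alpha_j\|d_j\|\to0.$$
If $j>k$, then (3.1) and (3.3) yield $e_{j-1}\to0$. By induction, $\alpha_k^2q_k\to0$ and $x_{k+1}-x_k\to0$ along $K$.

If $q_k\ge\varepsilon>0$ on an infinite subset of $K$, then $\alpha_k\to0$ there. With $x_k(\sigma)=x_k+\sigma^2s_k+\sigma d_k$, we have
$$\phi_k''(\sigma)=2\nabla P_k(x_k(\sigma))^Ts_k+(d_k+2\sigma s_k)^T\nabla^2P_k(x_k(\sigma))(d_k+2\sigma s_k). \tag{3.4}$$
These functions, for $k\in K$, are equicontinuous at $\sigma=0$. This contradicts (3.2). $\square$

**Theorem 3.4.** *Let Assumption 3.1 hold.*

(a) *Every accumulation point of $\{x_k\}$ is a second-order stationary point in $\Omega$.*

(b) *If $\{x_k\}$ is bounded, or if $H$ is bounded and uniformly continuous, then $g_k\to0$ and $\lambda_k\to0$.*

(c) *If $\Omega$ contains at most countably many second-order stationary points, then either $x_k$ converges to one of them or $\|x_k\|\to\infty$.*

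**Proof.** Parts (a) and (b) follow from Lemmas 3.2 and 3.3 and acceptability.

For (c), suppose that $x^*$ is an accumulation point but not the limit. Choose $r>0$ so that $\|x_k-x^*\|>r$ infinitely often and the sphere $\|x-x^*\|=r$ contains no second-order stationary point of $\Omega$. Infinitely many $k$ satisfy
$$\|x_k-x^*\|\le r<\|x_{k+1}-x^*\|.$$
By Lemma 3.3 these steps tend to zero. Hence there is an accumulation point on the sphere, contrary to (a). $\square$

It remains to study runs that tend to infinity. A step has length of order $\alpha_k$ but only has to achieve a decrease of order $\alpha_k^2$. Moreover, the memory allows much of that decrease to be given back. The key lemma bounds from below the decrease that is retained per unit of distance.

**Lemma 3.5.** *Let Assumption 3.1 hold for the original method. Suppose that*
$$\phi_k''(\sigma)-\phi_k''(0)\le\omega\big(L(\|x_k\|)\,\sigma\big)\qquad(k\ge0,\ 0\le\sigma\le\alpha_{\max}), \tag{3.5}$$
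*where $L\ge1$ and $\omega\ge0$ are nondecreasing, $\omega(\beta)\to0$ as $\beta\to0$, and $\omega(\beta)=O(\beta^\nu)$ as $\beta\to\infty$ for some $\nu>0$. Define $\kappa$ and $\gamma$ as in (1.3). If $\int_0^\infty L(r)^{-\gamma}dr=\infty$, then $\liminf_kq_k=0$.*

**Proof.** Suppose that $q_k\ge\varepsilon>0$ for all $k$. The constants below may depend on $\varepsilon$. By Lemma 3.3, $r_k:=\|x_k\|\to\infty$.

Fix $k$, take $i$ and $e_j$ from Lemma 3.2, and put
$$L_k=L(r_k+MR),\qquad \beta_j=L_k\alpha_j,\qquad y_j=L_k^2e_j\qquad(k\le j\le i).$$
Note that $L(\|x_j\|)\le L_k$. By (3.2) and (3.5), either $\beta_j\ge\alpha_{\max}$ or $\omega(\beta_j)\ge(1-\delta)\varepsilon$. Together with (3.1), this gives
$$\beta_j\ge c,\qquad \beta_j^2\le Cy_j,\qquad y_j\ge c,\qquad \omega(\beta_j)\le C\beta_j^\nu. \tag{3.6}$$

Integrating (3.5) twice and using (2.2), we get $V_{j+1}-V_j\le\frac12\alpha_j^2\omega(\beta_j)$. Hence, for $j>k$,
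$$y_{j-1}\le y_j+C\beta_j^{2+\nu}\le Cy_j^{1+\nu/2}.$$
Apply this inequality $i-k\le M$ times. Since $y_i\ge c$, we obtain
$$\beta_k^2\le Cy_k\le Cy_i^\kappa=C(L_k^2D_k)^\kappa,$$
that is,
$$D_k\ge c\,\alpha_kL_k^{-1}\beta_k^{2/\kappa-1}.$$
If $\kappa\le2$, use $\beta_k\ge c$. If $\kappa>2$, use $\beta_k\le\alpha_{\max}L_k$. In both cases,
$$D_k\ge c\,\alpha_kL_k^{-\gamma}.$$

Now $|r_{k+1}-r_k|\le C\alpha_k$, and $L$ is nondecreasing. Therefore
$$\int_{r_k}^{r_{k+1}}L(r+MR)^{-\gamma}\,dr\le CD_k,$$
where the left side is nonpositive if $r_{k+1}\le r_k$. The sum of the left sides diverges because $r_k\to\infty$. This contradicts Lemma 3.2(a). $\square$

**Theorem 3.6.** *Let Assumption 3.1 hold for the original method. The run is successful in each of the following cases:*

(a) *$f\in\mathcal H(\nu,\Lambda)$ and (1.3) holds;*

(b) *$f$ is a polynomial of degree at most four that is bounded below, and $M\le1$.*

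**Proof.** By acceptability, it suffices to verify the hypotheses of Lemma 3.5.

(a) We have $\|x_k(\sigma)-x_k\|\le C\sigma$ and $\sigma\le C\sigma^\nu$. Thus (3.4) and Definition 2.3 give
$$\phi_k''(\sigma)-\phi_k''(0)\le C\Lambda(\|x_k\|+R)\,\sigma^\nu. \tag{3.7}$$
Take $L(r)=\Lambda(r+R)^{1/\nu}$ and $\omega(\beta)=C\beta^\nu$.

(b) Here $\|H\|$ may grow quadratically, so (a) does not apply. Let $Q$ be the homogeneous part of $f$ of degree four. For every unit vector $\xi$,
$$\xi^TH_k\xi=f(x_k+\xi)+f(x_k-\xi)-2f_k-2Q(\xi).$$
Since $f$ is bounded below and $f_k\le f_0$, there is $c_0>0$ such that $H_k+c_0I$ is positive semidefinite for all $k$.

Put $N_k=1+\|x_k\|$, so that $\|H_k\|\le CN_k^2$. The Cauchy–Schwarz inequality for $H_k+c_0I$, together with $d_k^TH_kd_k\le0$, gives
$$|s_k^TH_kd_k|\le\big(s_k^T(H_k+c_0I)s_k\big)^{1/2}c_0^{1/2}\|d_k\|+c_0\|s_k\|\|d_k\|\le CN_k.$$
The third derivatives of $f$ at $x_k$ are $O(N_k)$, and the fourth derivatives are constant. The exact Taylor expansion is therefore
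$$\phi_k(\sigma)=\phi_k(0)+\sigma\phi_k'(0)+\tfrac12\sigma^2\phi_k''(0)+\sigma^3s_k^TH_kd_k+\tfrac12\sigma^4s_k^TH_ks_k+\sigma^3\pi_k(\sigma),$$
where $\pi_k$ is a polynomial of degree at most five with coefficients $O(N_k)$. Hence (3.5) holds with $L(r)=1+r$ and $\omega(\beta)=C(\beta+\beta^2)$. Taking $\nu=2$, we have $\kappa=2^M\le2$ and $\gamma=1$, and the required integral diverges. $\square$

For $\nu=1$ and $\Lambda(r)=(1+r)^a$, condition (1.3) reads $a\le1$ if $M\le1$, and $a\le9/10$ if $M=2$. For the value $M=6$ used in the experiments of [1], it reads $a\le729/1330$. Case (b) includes $\|\mathcal A(UW^T)-b\|^2$ for every linear map $\mathcal A$, and hence unregularized matrix factorization, sensing and completion.

We turn to the safeguarded method.

**Theorem 3.7.** *Under Assumption 3.1, every run of the safeguarded method is successful. If moreover $f\in\mathcal H(\nu,\Lambda)$, with no restriction on the growth of $\Lambda$, then for every $\varepsilon\in(0,1)$ we have $q_k<\varepsilon$ for some*
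$$k\le C\,\varepsilon^{-1-2/\nu}\Lambda(C/\varepsilon)^{2/\nu},$$
*where $C$ does not depend on $\varepsilon$.*

**Proof.** Suppose that $q_k\ge\varepsilon$ for $k\le N$. Then $\mu_k\ge c\varepsilon$ by (2.1), and Lemma 3.2(a) gives $\|x_k\|\le C/\varepsilon$ for $k\le N$. If this held for every $N$, the iterates would be bounded, and Lemma 3.3 would give $q_k\to0$. Hence $\liminf_kq_k=0$, and the run is successful.

For the second statement, note that (3.7) remains valid, because $\mu_k\le\mu_0$ and $\psi$ has bounded second and third derivatives. With (3.2), it gives
$$\alpha_k\ge c\,(\varepsilon/\Lambda(C/\varepsilon))^{1/\nu}\qquad(k\le N).$$
By (3.1), $D_k\ge c\,\varepsilon^{1+2/\nu}\Lambda(C/\varepsilon)^{-2/\nu}$ for $k\le N-M$. Since $\sum_kD_k\le C$, the bound follows. $\square$

Combining these results with Theorem 3.4 gives the following extension of [1, Theorem 3.7].

**Corollary 3.8.** *Let Assumption 3.1 hold, and let $\Omega$ contain at most countably many second-order stationary points. Suppose that the method is safeguarded, or that one of the cases of Theorem 3.6 applies. Then either $x_k$ converges to a second-order stationary point, or $\|x_k\|\to\infty$ and $(g_k,\lambda_k)\to0$ along a subsequence.*

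## 4. Sharpness results

Fix any $0<\rho<\delta<1$ and $\alpha_{\max}>0$. All runs in this section use the original method with acceptable pairs, and satisfy both (2.3) and (2.4) with $\alpha_k<\alpha_{\max}$. They are therefore runs of the algorithm exactly as stated in [1].

We first prescribe the iterates and then interpolate, a technique used in [15,18]. Let $0=t_0<t_1<\cdots\to\infty$, with $\ell_k=t_{k+1}-t_k\le1$. Let $0<b_k\le1$, and let $\{c_k\}$ be bounded. Choose a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $[t_k,t_{k+1}]$, put $\chi_k=\chi((t-t_k)/\ell_k)$ and
$$h(t)=(1-\chi_k)\big(c_k-\tfrac12b_k(t-t_k)^2\big)+\chi_k\big(c_{k+1}-\tfrac12b_{k+1}(t-t_{k+1})^2\big).$$
Extend $h$ smoothly to $t<0$, making it constant for $t\le-1$. Then $h$ is bounded and $C^\infty$, and
$$h(t_k)=c_k,\qquad h'(t_k)=0,\qquad h''(t_k)=-b_k.$$
On $[t_k,t_{k+1}]$, differentiation gives
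$$|h''|\le CA_k,\qquad |h'''|\le CA_k/\ell_k,\qquad A_k=b_k+b_{k+1}+|c_{k+1}-c_k|/\ell_k^2. \tag{4.1}$$

**Theorem 4.1.** *If the integral in (1.3) converges, there is a bounded $C^\infty$ function $f\in\mathcal H(\nu,\Lambda)$ on $\mathbb R^2$, without critical points, and a run with memory $M$ such that $\lambda_k=-1$ for all $k$. In this run $s_k=-g_k$, and $d_k$ is a unit eigenvector for the least eigenvalue of $H_k$.*

**Proof.** Put $L=\Lambda^{1/\nu}$, $a=\min\{1,\alpha_{\max}/2\}$, $\theta=(1+\nu/2)^{-1}$ and $b_k=1$.

*The knots.* We construct them in cycles. Suppose that a cycle starts at the knot $T$ with value $\bar c$. Set
$$(N,B)=(0,1)\quad\text{if }\kappa\le2,\qquad (N,B)=(M,L(T))\quad\text{if }\kappa>2.$$
The cycle consists of steps $j=0,\dots,N$ with lengths
$$\ell^{(j)}=a\beta_j/L(T),\qquad \beta_j=B^{\theta^j}.$$
The value after step $j$ is $\bar c-(\ell^{(j)})^2$.

The total length $\ell$ of the cycle lies in $[aB/L(T),M+1]$. In particular, the knots tend to infinity. In both cases the net decrease over the cycle satisfies
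$$(\ell^{(N)})^2\le\ell\,L(T)^{-\gamma}\le\int_T^{T+\ell}L(\max\{t-M-1,0\})^{-\gamma}\,dt.$$
These decreases are summable, so $\{c_k\}$ is bounded.

*The growth bound.* We have $\beta_j\ge1$, and $\beta_{j-1}^2=\beta_j^{2+\nu}$ for $j\ge1$. Thus the quantity $A_k$ belonging to step $j$ satisfies
$$A_k\le3\beta_j^\nu\le C\Lambda(T)\ell_k^\nu.$$
By (4.1), both the supremum and the $\nu$-Hölder seminorm of $h''$ on this interval are at most $C\Lambda(T)$. Since $h''=-1$ at every knot, points in different intervals can be compared through the nearest knots between them. Hence $h\in\mathcal H(\nu,\Lambda)$.

*The run.* Let $f(t,y)=h(t)+u(y)$ with $u(y)=\eta\arctan y$. Choose $\eta>0$ so small that $|u''|\le1-\rho$ and $2(u')^2\le\delta$. Then $f$ is bounded, belongs to $\mathcal H(\nu,\Lambda)$ and has no critical point. Starting at the origin, take
$$d_k=(1,0),\qquad s_k=(0,-u'(y_k))=-g_k,\qquad \alpha_k=\ell_k.$$
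Then $\lambda_k=-1$, $g_k^Td_k=0$ and $q_k=\frac12+u'(y_k)^2$, so the pairs are acceptable.

Taylor's theorem gives $u(y_{k+1})\le u(y_k)-\rho\alpha_k^2u'(y_k)^2$. Also, $h(t_{k+1})=\bar c-\alpha_k^2$. The first iterate of the current cycle is still in the memory, so (2.3) holds. Finally,
$$\phi_k'(\alpha_k)=-2\alpha_ku'(y_{k+1})u'(y_k)\ge-\delta\alpha_k\ge\delta\alpha_k\phi_k''(0),$$
which is (2.4). $\square$

For bounded $\Lambda$, Theorem 3.4(b) gives a full limit in (1.2). This is the only such case.

**Proposition 4.2.** *If $\Lambda$ is unbounded, there is a bounded $C^\infty$ function in $\mathcal H(\nu,\Lambda)$ and a run, valid for every $M$, with $\lambda_k=-1$ infinitely often.*

**Proof.** Take $f=h$, with $a$ as above and
$$\ell_k=ab_k/\Lambda(t_k),\qquad c_{k+1}=c_k-b_k\ell_k^2,\qquad b_{k+1}/b_k\in\{\tfrac12,1,2\}.$$
By (4.1), $|h''|\le C$ and $|h'''(t)|\le C\Lambda(|t|)$, which gives the required Hölder bounds. The pairs $s_k=0$, $d_k=b_k^{1/2}$ are acceptable. The steps $\alpha_k=\ell_k/d_k\le a$ satisfy (2.3) with $F_k$ replaced by $f_k$, and they satisfy (2.4) because $h'(t_{k+1})=0$.

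It remains to choose $b_k$. Take $0=T_0<T_1<\cdots\to\infty$ with $\Lambda(T_j)\ge2^j$. Round $j$ starts with $b=1$ at a knot not less than $T_j$. Halve $b$ until $b^2(T_{j+1}+1)\le2^{-j}$, keep it fixed until $T_{j+1}$ has been reached, and then double it back to $1$.

Each decrease is at most $b_k^3/\Lambda(t_k)^2$ and also at most $b_k^2\ell_k$. Thus round $j$ lowers the value by at most $C4^{-j}+2^{-j}$. Hence $\{c_k\}$ is bounded, $t_k\to\infty$, and $b_k=1$ infinitely often. $\square$

We now show that neither the degree nor the memory in Theorem 3.6(b) can be increased.

**Theorem 4.3.** *In each of the following cases there is a run with $\inf_k\|g_k\|>0$ and $\sup_k\lambda_k<0$:*

(a) *$M$ is arbitrary, $s_k=-g_k$, and $f(t,z,u)=t^4z^2+\frac14(\|u\|^2-1)^2$, where $t,z\in\mathbb R$ and $u\in\mathbb R^2$;*

(b) *$M\ge2$ and $f(t,z,u,v)=t^2\|z\|^2+(v-u^2)^2$, where $t,u,v\in\mathbb R$ and $z\in\mathbb R^2$.*

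**Proof of (a).** Put $\zeta=\frac12\sqrt{1-\rho}$. We keep $|\partial_zf|=|2t^4z|=\zeta$ at every iterate. Let $J$ be the rotation through a right angle, and take
$$s=-g,\qquad d=(1,-2z/t,Ju).$$
Direct calculation gives
$$g^Td=0,\qquad d^THd=-12t^2z^2-(1-\|u\|^2)\|u\|^2.$$

Below, $o(1)$ refers to $t\to\infty$ and $\|u\|^2\to\frac12$. For $\alpha=\tau t^{-2}$ with $\frac12\le\tau\le2$, the new point satisfies
$$t^+=t+\alpha-\alpha^2\zeta^2t^{-5},\qquad z^+=z(1-2\alpha/t-2\tau^2),$$
$$\|u^+\|^2=\|u\|^2\big[(1+\alpha^2(1-\|u\|^2))^2+\alpha^2\big]=\|u\|^2+(1+o(1))\alpha^2.$$
Thus $\partial_zf$ is multiplied by $1-2\tau^2+o(1)$. By continuity, we can choose $\tau=1+o(1)$ so that this factor is exactly $-1$.

The term $t^4z^2=\zeta^2/(4t^4)$ then decreases, and
$$\phi(\alpha)-\phi(0)\le-(\tfrac14+o(1))\alpha^2,$$
$$\phi''(0)=-2\zeta^2-\tfrac12+o(1)=-\tfrac12(2-\rho)+o(1),$$
$$\phi'(\alpha)=(2\zeta^2-\tfrac12+o(1))\alpha=(-\tfrac12\rho+o(1))\alpha.$$
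Since $\rho(2-\rho)<1$ and $\rho<\delta(2-\rho)$, there are $T>2$ and $0<\eta<\frac14$ with the following property. Whenever $t\ge T$ and $\frac12\le\|u\|^2\le\frac12+\eta$, the step satisfies $\alpha<\alpha_{\max}$, both Wolfe conditions in their monotone form, and
$$\alpha/2\le t^+-t\le1,\qquad 0\le\|u^+\|^2-\|u\|^2\le2\alpha^2.$$

Start with $\|u_0\|^2=\frac12$ and $t_0\ge\max\{T,1+8/\eta\}$. The total increase of $\|u\|^2$ up to any iteration is at most
$$8\sum_k\frac{t_{k+1}-t_k}{t_k^2}\le\frac8{t_0-1}\le\eta.$$
By induction the run continues indefinitely. The pairs are bounded, $\|g_k\|\ge\zeta$ and $d_k^TH_kd_k\le-3/16$. Hence the pairs are acceptable and $\sup_k\lambda_k<0$.

**Proof of (b).** We keep $v-u^2=1$ and $|u|\le1$. Every step has $\alpha\le1$ and uses
$$(d_u,d_v)=\pm(\tfrac12,u),\qquad (s_u,s_v)=(0,\tfrac14),$$
with the sign chosen so that $ud_u\le0$. Then $v-u^2$ is constant along the search curve. The second term of $f$ contributes $0$ to $g^Td$, $\frac12$ to $g^Ts$, and $-1$ to $d^THd$.

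Write $w=tz$, so that the first term of $f$ is $\|w\|^2$. We will maintain $1\le\|w\|^2\le3$. For a step $\alpha$, choose $p\in\mathbb R^2$ with $w^Tp=-\alpha^2/2$, and set
$$s_t=0,\qquad s_z=p/(t\alpha^2).$$
Any norm $\|p\|\ge\alpha^2/2$ can be prescribed, and we always obtain $g^Ts=-\frac12$.

Put $\theta=(1-\rho)/2$ and $a=\min\{\sqrt\theta,\alpha_{\max}/2\}$. A cycle starts with $\|w\|^2=E$ and has three steps.

*First step.* Take $\alpha=a$, $d_t=1$, $d_z=-z/t$ and $\|p\|^2=\theta a^2$. Then $g^Td=0$ and $d^THd=-1-4E/t^2$. Along the curve,
$$w(\sigma)=(1-\sigma^2/t^2)w+(1+\sigma/t)(\sigma/a)^2p.$$
As $t\to\infty$, the polynomial $\phi(\sigma)-\phi(0)$ tends coefficientwise to $-\sigma^2+\theta\sigma^4/a^2$, uniformly in $w$ and $p$. At $\sigma=a$ this limit has value $-(1+\rho)a^2/2<-\rho a^2$ and slope $-2\rho a>-2\delta a$. For large $t$, both Wolfe conditions therefore hold, and $\|w\|^2$ decreases by an amount in $[a^2/2,a^2]$.

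*Second and third steps.* Take $d_t=0$, $d_z=0$ and $\|p\|^2=E-\|w\|^2$, with the current $w$. Use $\alpha^2=t^{-1}$ in the second step and $\alpha^2=t^{-3/2}$ in the third. Then $g^Td=0$, $d^THd=-1$, and
$$\phi(\sigma)-\phi(0)=-\sigma^2+\sigma^4\|p\|^2/\alpha^4.$$
The new value of $\|w\|^2$ is therefore $E-\alpha^2$.

In the second step, $a^2/2\le\|p\|^2\le a^2$ and $\|s_z\|\le a$. In the third, $\|p\|^2=1/t$ and $\|s_z\|=1$. For large $t$, both steps have $\alpha\le a$ and $\|p\|^2\ge\alpha^2$. Hence $p$ exists, and
$$\phi'(\alpha)=-2\alpha+4\|p\|^2/\alpha>0,$$
which gives (2.4). Since $M\ge2$, the first iterate of the cycle is in the memory. Thus $\phi(\alpha)\le F_k-\alpha^2$, which gives (2.3).

A cycle replaces $t$ by $t+a$ and $E$ by $E-(t+a)^{-3/2}$. Start with $E=3$ and with $t_0$ large enough for the above estimates and for $\sum_{j\ge1}(t_0+ja)^{-3/2}\le1$. Then $E\ge2$ and $\|w\|^2\ge1$ throughout. The pairs are bounded, $g_k^Ts_k=-\frac12$ and $d_k^TH_kd_k\le-1$. Hence they are acceptable and $\sup_k\lambda_k<0$. Finally, $\|g_k\|\ge|\partial_vf|=2$. $\square$

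A nonconstant polynomial that is bounded below has even degree, and degree two is covered by Theorem 3.4(b). Theorems 3.6(b) and 4.3 thus settle every combination of degree bound and memory, when the dimension is unrestricted.

## 5. Conclusions

We have removed the compact level set from the convergence theory of the nonmonotone second-order Wolfe method. For functions bounded below in $\mathcal H(\nu,\Lambda)$ and acceptable pairs, the original method is guaranteed to reach every second-order tolerance exactly when (1.3) holds. For polynomials bounded below, this guarantee holds in degree two, and in degree four with $M\le1$, and in no larger degree class. The length of the memory, which is irrelevant to convergence on a compact level set, can thus decide between success and failure on an unbounded one. The safeguarded method reaches every tolerance for all $C^2$ functions bounded below. Our results are theoretical, and we have not tested the safeguard numerically.

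## References

[1] X. Han, W. Sun, C. Dang, Nonmonotone second-order Wolfe's line search method for unconstrained optimization problems, Comput. Math. Appl. 60 (2010) 2517–2525.

[2] G.P. McCormick, A modification of Armijo's step-size rule for negative curvature, Math. Program. 13 (1977) 111–115.

[3] J.J. Moré, D.C. Sorensen, On the use of directions of negative curvature in a modified Newton method, Math. Program. 16 (1979) 1–20.

[4] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[5] M.C. Ferris, S. Lucidi, M. Roma, Nonmonotone curvilinear line search methods for unconstrained optimization, Comput. Optim. Appl. 6 (1996) 117–136.

[6] Q.Y. Zhou, W. Sun, A nonmonotone second-order steplength method for unconstrained minimization, J. Comput. Math. 25 (2007) 104–112.

[7] W. Sun, Q.Y. Zhou, An unconstrained optimization method using nonmonotone second order Goldstein's line search, Sci. China Ser. A 50 (2007) 1389–1400.

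[8] Y. Qian, T. Tao, S. Pan, H. Qi, GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property, arXiv:2504.11385.

[9] H. Zeng, Y. Liu, W. Ouyang, A. Milzarek, A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection, arXiv:2601.01575.

[10] C.W. Royer, S.J. Wright, Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization, SIAM J. Optim. 28 (2018) 1448–1477.

[11] F.E. Curtis, D.P. Robinson, Exploiting negative curvature in deterministic and stochastic optimization, Math. Program. 176 (2019) 69–94.

[12] S. Gratton, S. Jerad, Ph.L. Toint, A fast Newton method under local Lipschitz smoothness, preprint, 2025.

[13] D.Y. Cao, A.Y. Chen, K. Sridharan, B. Tang, Efficiently escaping saddle points under generalized smoothness via self-bounding regularity, preprint, 2025.

[14] C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, Math. Program. 202 (2023) 355–383.

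[15] C. Varner, V. Patel, The challenges of optimization for data science, preprint, 2024.

[16] J.J. Moré, D.C. Sorensen, Computing a trust region step, SIAM J. Sci. Stat. Comput. 4 (1983) 553–572.

[17] H. Omori, Isometric immersions of Riemannian manifolds, J. Math. Soc. Japan 19 (1967) 205–214.

[18] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010) 2833–2852.
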